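# How Truly No-Regret Can a Lagrangian Method Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagrangian methods are popular for constrained Markov decision processes (CMDPs) because they reduce the problem to unconstrained reinforcement learning. Their usual $\sqrt K$ regret bounds over $K$ episodes let unsafe episodes be offset by overly safe ones. Müller et al. (2024) showed that such *error cancellations* can be avoided in tabular CMDPs, but their algorithm and its successors depend on the structure of the environment. We determine what the reduction itself can achieve with Markov policies, for arbitrarily large state spaces and without Slater's condition. Around a planner, the optimal regret without cancellations is $\tilde\Theta(K^{1/2})$. Around a no-regret learner, it is $\tilde\Theta(K^{3/4})$, even with one constraint. If the learner also takes trust-region steps, the best possible rule for the multipliers attains $\tilde\Theta(K^{2/3})$. Hence no multiplier update makes the generic primal-dual scheme truly no-regret at the $\sqrt K$ rate.

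## 1. Introduction

A reinforcement learning (RL) agent that acts in the real world has to respect safety requirements while it is still learning. Constrained Markov decision processes (CMDPs; Altman, 1999) express these requirements as thresholds on the expected returns of additional reward signals.

Large CMDPs are usually solved through their Lagrangian, which turns the objective and the constraints into one weighted reward. A *dual* algorithm hands this reward to a planner, and a *primal-dual* algorithm hands it to a no-regret learner. In both cases an outer loop adjusts the weights. The subroutine deals with the size of the environment, while the outer loop keeps one number per constraint. This modularity is why the approach scales.

The classical guarantees bound sums of signed errors, so an algorithm can meet them while being unsafe in every second episode. Efroni et al. (2020) asked whether Lagrangian methods can control the *strong regret*, in which errors do not cancel. Müller et al. (2024) proved a bound of $\tilde O(K^{0.93})$ for a regularized primal-dual algorithm in tabular CMDPs. They left open how close one can get to $\sqrt K$ and what happens beyond the tabular case.

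The $\sqrt K$ rate has since been reached in tabular and linear CMDPs. These algorithms set the multipliers with a fitted model or critic, and their bounds pay for its dimension. They do not tell us whether the modular method can be made safe during learning. We therefore ask:

> ***Given an unconstrained RL subroutine as a black box, what is the best strong regret that a Lagrangian method can achieve?***

We answer this question for both families of algorithms. The rates below are tight in $K$ up to logarithmic factors.

| Subroutine | Strong regret | The lower bound applies to |
|---|---|---|
| Planner | $K^{1/2}$ | all algorithms that play Markov policies |
| Learner with $\sqrt n$ regret | $K^{3/4}$ | all algorithms that play Markov policies |
| The same, with trust-region steps | $K^{2/3}$ | all algorithms that play the learner's policies |

**Contributions**

- We give a dual algorithm with $\tilde O(H^3\sqrt K)$ strong regret for horizon $H$ (Section 4). It uses an unregularized planner and replaces mixtures by Markov policies without estimating any state distribution.
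- We give a multiplier rule that makes any no-regret learner truly no-regret (Section 5). It plays only the learner's own policies and needs neither a model nor a critic.
- We prove that both primal-dual rates are optimal (Section 6). The lower bounds cover dual ascent, PID control, optimistic and regularized dual updates, batching and restarts. To our knowledge, no lower bound above $\sqrt K$ was known for such methods.

The upper bounds depend on the state and action spaces only through the guarantees of the subroutine. They are logarithmic in the number of constraints and require only feasibility.

### 1.1 Related Work

Strong regret bounds for Lagrangian methods were obtained by Müller et al. (2023, 2024), Ghosh et al. (2024) and Kitamura et al. (2024). The closest result to Section 5 is that of Stradi et al. (2025). They combine an adversarial MDP learner with multipliers that switch on when a model-based estimate indicates a violation, and obtain $\tilde O(\sqrt K)$ strong regret in tabular CMDPs under Slater's condition. Later work gives constant strong violation (Zuo et al., 2026) and square-root bounds in linear CMDPs without strict feasibility (arXiv:2612.37497). Last-iterate guarantees (Ding et al., 2023; Lu et al., 2026; Tran et al., 2026) concern particular regularized updates or structured models.

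Black-box reductions are known for signed errors and mixture policies (Le et al., 2019; Miryoosefi et al., 2019; Zahavy et al., 2021). The classical conversion of a mixture into a Markov policy (Derman and Strauch, 1966) needs its state distribution. Stooke et al. (2020) and Moskovitz et al. (2023) propose PID and optimistic updates to damp oscillations.

We borrow several tools. Fixing a policy one step at a time resembles forward training in imitation learning (Ross and Bagnell, 2010). Updating on a violated constraint goes back to Polyak (1967) and was used for CMDPs by Xu et al. (2021). Our search for the optimal value is the inexact Newton level-set method of Aravkin et al. (2019). Our value estimator combines recursive variance reduction (Cutkosky and Orabona, 2019) with balanced importance weights (Veach and Guibas, 1995). Hiding a latent state behind random observations is a familiar device in RL lower bounds (Sekhari et al., 2021).

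## 2. Problem Formulation

**Notation** We write $[n]=\{1,\dots,n\}$ and $[a]_+=\max\{a,0\}$. Vector inequalities are coordinatewise. The symbols $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors.

**Constrained MDPs** We use the model of Müller et al. (2024). The state and action spaces are finite but may be arbitrarily large. An episode starts in $s_1$ and lasts $H$ steps. At each step the agent observes a random objective reward and $I\ge1$ random constraint rewards. They lie in $[0,1]$, and their law depends only on the step, state and action.

Let $\mathbf V^\pi=(V_0^\pi,\dots,V_I^\pi)\in[0,H]^{I+1}$ be the expected returns of a policy $\pi$, where index $0$ is the objective. Let $\Pi$ be the set of randomized Markov policies $\pi=(\pi_1,\dots,\pi_H)$. Given thresholds $c_i\in[0,H]$, we assume that

$$V^\star=\max_{\pi\in\Pi}\ V_0^\pi\quad\text{s.t.}\quad V_i^\pi\ge c_i\quad(i\in[I])$$

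is feasible, and we fix an optimal policy $\pi^\star$. The *Slater gap* is $\max_\pi\min_{i\in[I]}(V_i^\pi-c_i)$. It may be zero.

**Strong Regret** For a *level* $v\in[0,H]$, define

$$\mathbf c(v)=(v,c_1,\dots,c_I),\qquad e_v(\pi)=\max_{0\le i\le I}\big(c_i(v)-V_i^\pi\big).$$

The *error* of $\pi$ is $\operatorname{err}(\pi)=e_{V^\star}(\pi)$, which is always nonnegative. An algorithm plays $\pi^k\in\Pi$ in episode $k$, and its strong regret is

$$\mathcal R(K)=\sum_{k=1}^K\operatorname{err}(\pi^k).$$

Müller et al. (2024) use $\mathcal R(K;r)=\sum_k[V^\star-V_0^{\pi^k}]_+$ and $\mathcal R(K;\mathbf u)=\max_{i\in[I]}\sum_k[c_i-V_i^{\pi^k}]_+$. Our bounds transfer to these because

$$\max\{\mathcal R(K;r),\mathcal R(K;\mathbf u)\}\le\mathcal R(K)\le\mathcal R(K;r)+I\,\mathcal R(K;\mathbf u),$$

and our lower bounds use at most logarithmically many constraints. For a confidence parameter $\delta\in(0,1)$, we set $\iota=\log(8K^2(I+1)/\delta)$.

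## 3. Lagrangian Reductions

Up to scaling and an additive constant, a Lagrangian has the form $\langle w,\mathbf V^\pi\rangle$ with $w$ in

$$\mathcal W=\{w\in\mathbb R_{\ge0}^{I+1}:\|w\|_1\le1\}.$$

We consider the two standard subroutines for maximizing it.

**Definition 3.1 (Planner).** For each $w\in\mathcal W$, step $h$ and state $s$, a planner fixes a deterministic policy that maximizes the $w$-weighted return from $(h,s)$. It returns this policy's first action $a^{\rm pl}(w,h,s)$ and its vector of expected returns $\mathbf V^{\rm pl}(w,h,s)$ from $(h,s)$.

**Definition 3.2 (No-regret learner).** A learner is started with a budget $n$ and proposes $\sigma_1\in\Pi$. In round $t\le n$ it receives $w_t\in\mathcal W$, sees one fresh episode of $\sigma_t$, and proposes $\sigma_{t+1}\in\Pi$. The weight $w_t$ may depend on $\sigma_t$ and on everything observed before. The learner has *regret* $R(n)$ if, however the weights are chosen, with probability at least $1-\delta_0$,

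$$\sum_{t\le T}\langle w_t,\mathbf V^\pi-\mathbf V^{\sigma_t}\rangle\le R(n)\qquad\text{for all }T\le n,\ \pi\in\Pi.$$

Let $P_\sigma$ be the law of the state-action trajectory $\tau$ under $\sigma$. The learner has *step size* $\eta(n)>0$ if consecutive proposals always satisfy the Hellinger bound

$$\sum_\tau\Big(\sqrt{P_{\sigma_{t+1}}(\tau)}-\sqrt{P_{\sigma_t}(\tau)}\Big)^2\le\eta(n)^2 .$$

Every learner has step size $\sqrt2$. We speak of *trust-region steps* if $\eta(n)=O(n^{-1/2})$. The usual exponentiated update with learning rate $\alpha\propto n^{-1/2}$ and $Q$-values in $[0,H]$ is an example, since it moves the trajectory law by at most $\alpha^2H^3/8$ in KL divergence. Smaller steps are in general incompatible with $O(\sqrt n)$ regret. Already in a two-armed bandit, the learner must be able to move a constant distance in $O(\sqrt n)$ rounds.

**Definition 3.3 (Reduction).** A *reduction with $N$ calls* may start independent copies of the learner, choose their budgets and send them weights. It receives at most $N$ proposals in total. It sees all proposals and trajectories and may play any policy in $\Pi$. It is a *multiplier controller* if every policy it plays is one of the proposals received so far.

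With a constant Slater gap and $R(n)=O(\sqrt n)$, projected dual descent is a multiplier controller whose *signed* errors sum to $\tilde O(\sqrt K)$. This is the usual two-player argument (see, e.g., Efroni et al., 2020).

## 4. Dual Algorithms

The classical dual algorithm produces policies whose uniform mixture is nearly optimal and nearly feasible. Averaging these policies state by state does not preserve their values, because the averaged policy forgets which one it was following. We average the decisions at *one step only* and then solve the remaining problem again. The proofs for this section are in Appendix B.

**Fixing One Step** Fix a level $v$. A *completion* of a prefix $\pi_{<h}=(\pi_1,\dots,\pi_{h-1})$ is any policy, possibly history-dependent, that follows the prefix before step $h$. The *deficit* $D(\pi_{<h})$ is the infimum of $e_v$ over all completions. We use $m$ rounds of the exponentiated dual update

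$$w_{l,i}\propto\exp\Big(-\frac1H\sqrt{\frac{2\log(I+1)}m}\sum_{l'<l}\big(X_{l',i}-c_i(v)\big)\Big),\qquad\|w_l\|_1=1.\tag{1}$$

**Lemma 4.1 (One step).** *For $l\in[m]$, let $\chi_l$ be a completion of $\pi_{<h}$ that maximizes $\langle w_l,\mathbf V\rangle$ up to $\zeta$ and uses a Markov decision rule $q_l$ at step $h$. Let $X_l\in[0,H]^{I+1}$ have mean $\mathbf V^{\chi_l}$ given $\chi_l$ and the past. Set $\pi_h=\frac1m\sum_lq_l$. Then, with probability at least $1-(I+2)e^{-\iota}$,*

$$D(\pi_{\le h})\le D(\pi_{<h})+\zeta+3H\sqrt{\iota/m}.$$

With a planner, the possibly unsafe policies $\chi_l$ never have to be played. Take any $m$ episodes that followed $\pi_{<h}$. Let $G_l$ be the reward vector that the $l$-th of them collected before step $h$, and let $s_l$ be its state at step $h$. Then

$$X_l=G_l+\mathbf V^{\rm pl}(w_l,h,s_l),\qquad q_l(s)=a^{\rm pl}(w_l,h,s)\tag{2}$$

satisfy the lemma with $\zeta=0$.

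**Algorithm** Changing an early decision rule invalidates all later ones, so the recomputations must be scheduled with care. Let $\Gamma=4(H+1)^2$.

> **Algorithm 1.** $\mathrm{Dual}(\pi_{<h},k)$, which plays $k$ episodes that all follow $\pi_{<h}$.
>
> 1. If $h=H+1$ or $k<\Gamma$, extend the prefix to any Markov policy, play it $k$ times and return.
> 2. Set $m=\lfloor k/\Gamma\rfloor$ and call $\mathrm{Dual}(\pi_{<h},m)$.
> 3. Run (1) and (2) on these $m$ episodes and set $\pi_h=\frac1m\sum_lq_l$.
> 4. Call $\mathrm{Dual}(\pi_{\le h},k-m)$.

The level $v$ is found beforehand by a bisection that uses no episodes. We then call $\mathrm{Dual}(\emptyset,K)$.

**Theorem 4.1 (Dual regret bound).** *Algorithm 1 makes $O(K(H+\log K))$ planner calls. With probability at least $1-\delta$,*

$$\mathcal R(K)\le18H(H+1)^2\sqrt{K\iota}.$$

A perfect planner does not determine the right Markov policy, and the rate is optimal.

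**Proposition 4.1.** *For every algorithm and every $K$, there are a CMDP with $H=I=3$ and a planner for it such that $\mathcal R(K)\ge\sqrt K/360$ with probability at least $1/15$.*

Lemma 4.1 also applies when the subroutine is an approximate learning method.

**Corollary 4.1.** *Suppose a subroutine takes a prefix, a weight $w$ and $\zeta>0$, and returns a Markov completion that is $\zeta$-optimal for $w$. Then a Markov policy with error at most $\varepsilon$ can be found with probability $1-\delta$. This takes $\operatorname{poly}(H,1/\varepsilon,\log(2I/\delta))$ additional episodes and calls with $\zeta=\varepsilon/(8H)$.*

## 5. Primal-Dual Algorithms

We now build a multiplier controller around a learner with budget $n\le K$, regret $R=R(n)$ and step size $\eta=\eta(n)$. It estimates the values of each proposal and puts all weight on the signal that falls shortest. The proofs for this section are in Appendix C.

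### 5.1 Tracking the Values

Set $m=\lceil K/n\rceil$ and $W=\min\{n,\lceil1/\eta\rceil\}$. Split the rounds into windows of length $W$, and let $j_t\in[W]$ be the position of round $t$ in its window.

In round $t$ we play $\sigma_t$ for $m$ episodes and record their mean return vector $\bar G_t$. If $j_t\ge2$, we also play $\sigma_{t-1}$ for $m$ episodes. From these $2m$ trajectories $\tau$ and their return vectors $G$ we compute

$$\hat\Delta_t=\frac1m\sum_{(\tau,G)}\frac{P_{\sigma_t}(\tau)-P_{\sigma_{t-1}}(\tau)}{P_{\sigma_t}(\tau)+P_{\sigma_{t-1}}(\tau)}\,G.$$

The transition probabilities cancel in this ratio. Our estimate is

$$\hat{\mathbf V}_t=\frac1{j_t}\bar G_t+\frac{j_t-1}{j_t}\big(\hat{\mathbf V}_{t-1}+\hat\Delta_t\big).\tag{3}$$

**Lemma 5.1 (Tracking).** *With probability at least $1-\delta$, in every completed round of every copy of the learner,*

$$\|\hat{\mathbf V}_t-\mathbf V^{\sigma_t}\|_\infty\le\varepsilon_t:=4H\sqrt{\frac{\iota}{j_tm}}+\frac{2H\iota}m .$$

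**Algorithm** Since $V^\star$ is unknown, we start from the level $H$ and lower it whenever the learner's guarantee proves it too high. Let $B=R+H+\sum_{t\le n}\varepsilon_t$.

> **Algorithm 2.** Set $v=H$ and repeat the following *phase* until $K$ episodes have been played.
>
> 1. Start a new copy of the learner with budget $n$.
> 2. For $t=1,2,\dots$:
>    - Compute $\hat{\mathbf V}_t$ by (3). Let $\hat e_t=\max_i\big(c_i(v)-\hat V_{t,i}\big)$, attained at $i_t$.
>    - Send the $i_t$-th unit vector as $w_t$, and play $\sigma_t$ once more for the learner.
>    - Let $\Sigma=\sum_{t'\le t}\hat e_{t'}$ and $T_0=|\{t'\le t:i_{t'}=0\}|$. If $\Sigma\ge8B$, set $v\leftarrow v-(\Sigma-B)/\max\{T_0,1\}$ and end the phase.

A round uses more than $K/n$ episodes, so no copy exceeds its budget.

### 5.2 Regret Analysis

The stopping rule limits the total error within a phase. The main point is that there are few phases, even when the Slater gap is zero.

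**Lemma 5.2 (Few phases).** *Suppose the event of Lemma 5.1 holds and the first $\lfloor1+2\log_2n\rfloor$ copies satisfy their regret bound. Then $v\ge V^\star$ throughout, and at most $1+2\log_2n$ phases are started.*

**Theorem 5.1 (Primal-dual regret bound).** *With probability at least $1-\delta-(1+2\log_2K)\delta_0$, Algorithm 2 satisfies*

$$\mathcal R(K)\le45(1+2\log_2K)\left(\frac{K(R+H)}n+16H\sqrt{K(1+n\eta)\iota}+2Hn\iota\right).$$

*In particular:*

1. *If $R(n)=C\sqrt n$ with $H\le C\le H\sqrt K$, then $n=\lceil C\sqrt K/H\rceil$ gives $\mathcal R(K)=\tilde O(\sqrt{CH}\,K^{3/4})$.*
2. *If $R(n)=O(\sqrt n)$ and $\eta(n)=O(n^{-\beta})$ with $\beta\in[0,\frac12]$, then $n=\lceil K^{1/(2-\beta)}\rceil$ gives $\mathcal R(K)=\tilde O(HK^{1-1/(4-2\beta)})$. For trust-region steps this is $\tilde O(HK^{2/3})$.*

The first term favors many learner updates. The second is the cost of following a policy along a path of length $n\eta$. We show next that this trade-off cannot be avoided.

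## 6. Lower Bounds

The learners in this section satisfy their regret bounds surely, for every sequence of weights. They ignore the episodes they are shown, so we even allow a reduction to update them without playing. The proofs are in Appendix D.

### 6.1 General Learners

**Theorem 6.1.** *Let $1\le C\le\sqrt K$ and $1\le N\le e^{\sqrt K}/100$. For every reduction with $N$ calls, there are a CMDP with $H=3$, one constraint and Slater gap at least $1/2$, and a learner with regret $5C\sqrt n$, such that with probability at least $0.85$,*

$$\mathcal R(K)\ge\tfrac1{16}\sqrt C\,K^{3/4}.$$

Together with Theorem 5.1, this shows that for fixed $H$ the optimal strong regret is $\tilde\Theta\big(\sqrt{K\cdot R(K)}\big)$ when $R(n)\propto\sqrt n$.

The hard learner is randomized weighted majority with a safeguard. Each proposal is either $\varepsilon$ too bold or $\varepsilon$ too cautious. A multiplier can penalize this only if it knows which, and finding out takes about $\varepsilon^{-2}$ episodes. The learner can absorb about $\varepsilon^{-2}$ correct penalties within its regret bound. The errors therefore persist for $\varepsilon^{-4}$ episodes. The environment prevents the reduction from averaging the proposals itself.

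### 6.2 Trust-Region Learners

**Theorem 6.2.** *Let $\beta\in[0,\frac12]$, $K\ge500^2$ and $d=\lceil3\log_2N\rceil+12$. For every multiplier controller with $N\ge1$ calls, there are a CMDP with $H=2$, $I=2d$ and Slater gap $1$, and a learner with regret $5\sqrt n$ and step size $2n^{-\beta}$, such that with probability at least $0.9$,*

$$\mathcal R(K)\ge\frac{K^{1-1/(4-2\beta)}}{256\,d}.$$

Here the learner follows the multipliers smoothly, but its values carry a hidden offset. The controller needs about $\varepsilon^{-2}$ episodes to identify the offset. Whenever it succeeds, the learner drifts to a new one. For $\beta=\frac12$, the regret bound pays for about $\varepsilon^{-1}$ such moves.

### 6.3 Scope of the Lower Bounds

These theorems concern what follows from a regret bound and a step size alone. They do not contradict the tabular $\sqrt K$ results, whose bounds grow with the size of the CMDP, and a particular learner may do better than the worst case. They show that every $\sqrt K$ guarantee must use something more, such as a model class or the form of the policy update. Theorem 6.1 also relies on the convention, shared with Müller et al. (2024), that the played policies are Markov.

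## 7. Conclusion

We determined the strong regret of Lagrangian methods as reductions to unconstrained RL. Dual and primal-dual algorithms share the $\sqrt K$ rate when errors may cancel, but they separate once cancellations are forbidden. A planner still gives $\sqrt K$. A no-regret learner gives $K^{3/4}$, and trust-region steps improve this to $K^{2/3}$.

Theorem 6.2 uses logarithmically many constraints and covers only multiplier controllers. We do not know whether either restriction is needed. The optimal dependence on $H$ is also open.

## A. Background

**(F1) Exponential weights** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). For any $X_l\in[0,H]^{I+1}$, the weights (1) satisfy

$$\sum_{l\le m}\langle w_l,X_l-\mathbf c(v)\rangle\le\min_i\sum_{l\le m}\big(X_{l,i}-c_i(v)\big)+H\sqrt{2m\log(I+1)}.$$

**(F2) Azuma–Hoeffding** (Hoeffding, 1963). Suppose each of $m$ martingale differences lies in a predictable interval of length $b$. Then some partial sum exceeds $x$ with probability at most $\exp(-2x^2/(mb^2))$.

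**(F3) Freedman** (1975). Suppose martingale differences are at most $b$ and their conditional variances sum to at most $\nu$. Then their sum exceeds $\sqrt{2\nu\iota}+\frac23b\iota$ with probability at most $e^{-\iota}$.

**(F4) Change of measure.** If $\mathbb P\ll\mathbb Q$, then $\mathbb P(E)^2\le\mathbb Q(E)\,\mathbb E_{\mathbb Q}[(d\mathbb P/d\mathbb Q)^2]$ by Cauchy–Schwarz. Suppose $\mathbb P$ and $\mathbb Q$ describe the same interaction, except that at most $k$ observed signs have conditional mean $\pm b$ under $\mathbb P$ and are fair under $\mathbb Q$. Conditioning on one sign at a time bounds the second moment by $(1+b^2)^k\le e^{kb^2}$.

## B. Dual Algorithms

**Proof of Lemma 4.1.** Write $D=D(\pi_{<h})$. Every completion $\chi$ has $\langle w_l,\mathbf V^\chi-\mathbf c(v)\rangle\ge-e_v(\chi)$. Hence $\langle w_l,\mathbf V^{\chi_l}-\mathbf c(v)\rangle\ge-D-\zeta$.

Apply (F2) to the $I+1$ coordinates of $X_l-\mathbf V^{\chi_l}$ and to $\langle w_l,\mathbf V^{\chi_l}-X_l\rangle$. With probability at least $1-(I+2)e^{-\iota}$, each of these sums over $l$ is at most $H\sqrt{m\iota/2}$. Together with (F1), this gives for every $i$

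$$\sum_l\big(V_i^{\chi_l}-c_i(v)\big)\ge\sum_l\langle w_l,\mathbf V^{\chi_l}-\mathbf c(v)\rangle-2H\sqrt{2m\iota}\ge-m(D+\zeta)-3H\sqrt{m\iota}.$$

Now draw $l$ uniformly from $[m]$ and follow $\chi_l$. All $\chi_l$ agree before step $h$, so $l$ is independent of the history up to $s_h$. Given that history, the action at step $h$ therefore has law $\pi_h(\cdot|s_h)$. The conditional laws of the later actions given the history define a completion of $\pi_{\le h}$. Its value is $\frac1m\sum_l\mathbf V^{\chi_l}$, which proves the claim. ∎

The proof is valid for any $\iota\ge\log(I+1)$.

**Proof of Theorem 4.1.** Let $\kappa=3H\sqrt\iota$.

*Choosing the level.* Call $v$ *accepted* if $K$ rounds of (1) with $X_l=\mathbf V^{\rm pl}(w_l,1,s_1)$ give $\frac1K\sum_lX_l\ge\mathbf c(v)-\kappa/\sqrt K$. If $v\le V^\star$, comparison with $\pi^\star$ gives $\langle w_l,X_l-\mathbf c(v)\rangle\ge0$, so $v$ is accepted by (F1).

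Bisection on $[0,H]$ therefore keeps an accepted lower endpoint and an upper endpoint that is at least $V^\star$. After $\lceil\log_2K\rceil$ steps we have an accepted $v\ge V^\star-H/K$. For this level, $D(\emptyset)\le\kappa/\sqrt K$ and $\operatorname{err}\le e_v+H/K$.

*Success event.* The $m$ episodes of Step 2 all follow $\pi_{<h}$. Thus the pairs $(G_l,s_l)$ are i.i.d. given everything before the call, whatever is played from step $h$ on. Lemma 4.1 applies with $\zeta=0$. The recursion tree is binary with at most $K$ leaves, so Step 3 runs at most $K$ times. With probability at least $1-\delta$, each run increases the deficit by at most $\kappa/\sqrt m$. We condition on this event.

*Induction.* Let $C_0=2\kappa\sqrt{2\Gamma}$. We show by induction on $k$ that the policies played by $\mathrm{Dual}(\pi_{<h},k)$ satisfy

$$\sum\big(e_v(\pi)-D(\pi_{<h})\big)\le(H+2-h)\,C_0\sqrt k.\tag{4}$$

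If $h=H+1$, the sum is zero. If $k<\Gamma$, it is at most $Hk\le H\sqrt{\Gamma k}\le C_0\sqrt k$. Otherwise $k/(2\Gamma)\le m\le k/\Gamma$. Step 2 contributes at most $(H+1)C_0\sqrt{k/\Gamma}=\frac12C_0\sqrt k$. Step 4 contributes at most

$$\frac{k\kappa}{\sqrt m}+(H+1-h)C_0\sqrt k\le\tfrac12C_0\sqrt k+(H+1-h)C_0\sqrt k.$$

Adding the two proves (4). For $h=1$ and $k=K$ we obtain

$$\mathcal R(K)\le12\sqrt2\,H(H+1)^2\sqrt{K\iota}+3H\sqrt{K\iota}+H\le18H(H+1)^2\sqrt{K\iota}.$$

*Planner calls.* An episode lies within Step 2 of at most $\log_\Gamma K$ nested calls. Hence Step 3 and the bisection use $O(K\log K)$ calls. Sampling an action from $\pi_h$ uses one call. ∎

**Proof of Proposition 4.1.** The objective reward is zero and $c_1=c_2=c_3=\frac13$. From $s_1$, the agent moves at random to one of three states $x_1,x_2,x_3$. There it chooses the next state:

$$x_1:\ y_{\{1,2\}}\text{ or }y_{\{1,3\}},\qquad x_2:\ y_{\{1,2\}}\text{ or }y_{\{3\}},\qquad x_3:\ y_{\{1,3\}}\text{ or }y_{\{2\}}.$$

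In $y_O$ it chooses an outcome $o\in O$ and receives one unit of the $o$-th constraint reward. Every outcome can be forced from every $x_j$. So the CMDP is feasible, and a planner with fixed tie-breaking among outcomes gives the same answers for every law of the first transition.

For a Markov policy, let $\mathbf z_j$ be the outcome distribution from $x_j$ minus the uniform distribution. We claim that $\max_j\|\mathbf z_j\|_\infty\ge\frac1{15}$. If not, the bound at $x_2$ forces outcome 1 to have probability above $\frac25$ in $y_{\{1,2\}}$. The bound at $x_3$ forces the same in $y_{\{1,3\}}$. Then outcome 1 has probability above $\frac25=\frac13+\frac1{15}$ from $x_1$, a contradiction.

Let $\varepsilon=1/(2\sqrt K)$. In instance $j$, the first transition goes to $x_j$ with probability $\varepsilon$ and is uniform otherwise. The constraint values minus the thresholds are then $\mathbf r_j=(1-\varepsilon)\bar{\mathbf z}+\varepsilon\mathbf z_j$, where $\bar{\mathbf z}$ is the mean of the $\mathbf z_j$. Since $\bar{\mathbf z}$ is also the mean of the $\mathbf r_j$, we get $\max_j\|\mathbf r_j\|_\infty\ge\varepsilon/30$. The entries of $\mathbf r_j$ sum to zero. Hence every Markov policy has error at least $\varepsilon/60$ in some instance.

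Let $\mathbb P$ be the law of the interaction under a uniform first transition, and $\mathbb Q_j$ its law in instance $j$. Let $E_j$ be the event that at least $K/3$ played policies have error at least $\varepsilon/60$ in instance $j$. Some $j$ has $\mathbb P(E_j)\ge\frac13$. Moreover,

$$\mathbb E_{\mathbb Q_j}\big[(d\mathbb P/d\mathbb Q_j)^2\big]=\Big(\frac2{3(1-\varepsilon)}+\frac1{3(1+2\varepsilon)}\Big)^K\le(1+2\varepsilon^2)^K\le\sqrt e.$$

By (F4), $\mathbb Q_j(E_j)\ge1/(9\sqrt e)>\frac1{15}$. On $E_j$ the regret is at least $K\varepsilon/180=\sqrt K/360$. ∎

**Proof of Corollary 4.1.** Let $\varepsilon'=\varepsilon/4$ and take $\iota$ of order $\log(2IH/(\varepsilon\delta))$. For each multiple $v\in[0,H]$ of $\varepsilon'$, apply Lemma 4.1 for $h=1,\dots,H$ with $\zeta=\varepsilon'/(2H)$ and $m=\lceil36H^4\iota/\varepsilon'^2\rceil$. Here $X_l$ is the return vector of one episode of $\chi_l$. If $v\le V^\star$, then $D(\emptyset)\le0$, so the resulting Markov policy has $e_v\le\varepsilon'$.

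Estimate the values of all resulting policies to within $\varepsilon'$ by sampling. Output the one with the largest $v$ whose estimated $e_v$ is at most $2\varepsilon'$. This policy has $v\ge V^\star-\varepsilon'$ and $e_v\le3\varepsilon'$, so its error is at most $\varepsilon$. ∎

## C. Primal-Dual Algorithms

**Proof of Lemma 5.1.** Fix a copy, a round $t$ and a coordinate, and write $j=j_t$. Let $\Delta_s=\mathbf V^{\sigma_s}-\mathbf V^{\sigma_{s-1}}$. Unrolling (3) over the rounds $s\le t$ of the current window gives

$$\hat{\mathbf V}_t-\mathbf V^{\sigma_t}=\frac1j\sum_s\big(\bar G_s-\mathbf V^{\sigma_s}\big)+\sum_{s:\,j_s\ge2}\frac{j_s-1}j\big(\hat\Delta_s-\Delta_s\big).$$

We view both terms as sums over episodes, setting later summands to zero if the copy is stopped early. The first is a sum of $jm$ martingale differences. By (F2), its absolute value is at most $H\sqrt{\iota/(2jm)}$ with probability at least $1-2e^{-\iota}$.

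For the second, write $P=P_{\sigma_s}$ and $P'=P_{\sigma_{s-1}}$. Both policies are fixed before the episodes of round $s$ are drawn. The conditional mean of $\hat\Delta_s$ is therefore

$$\sum_\tau(P+P')\,\frac{P-P'}{P+P'}\,\mathbb E[G\mid\tau]=\Delta_s.$$

Each centered episode contributes at most $2H/m$ in absolute value. The conditional variances in one round sum to at most

$$\frac{H^2}m\sum_\tau\frac{(P-P')^2}{P+P'}\le\frac{2H^2}m\sum_\tau\big(\sqrt P-\sqrt{P'}\big)^2\le\frac{2H^2\eta^2}m.$$

If $j\ge2$, then $j-1\le1/\eta$ and $j\le2/\eta$, so $(j-1)\eta^2\le2/j$. The total variance is thus at most $4H^2/(jm)$. By (F3), the second term is at most $H\sqrt{8\iota/(jm)}+\frac43H\iota/m$ in absolute value with probability at least $1-2e^{-\iota}$.

The two bounds add up to at most $\varepsilon_t$. A union bound over at most $K$ copies, $K$ rounds and $I+1$ coordinates finishes the proof. ∎

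**Proof of Lemma 5.2.** Consider a phase at level $v$ whose copy satisfies its regret bound and which ends after $T$ rounds. For every $\pi\in\Pi$ and every level $v'$,

$$T\,e_{v'}(\pi)\ge\sum_{t\le T}\big(c_{i_t}(v')-V_{i_t}^\pi\big)\ge T_0(v'-v)+\sum_{t\le T}\big(c_{i_t}(v)-V_{i_t}^{\sigma_t}\big)-R\ge T_0(v'-v)+\Sigma-B.$$

The second inequality is the regret bound, and the third is Lemma 5.1. With $a=(\Sigma-B)/T>0$ and $b=T_0/T$, this reads

$$e_{v'}(\pi)\ge a+b\,(v'-v).\tag{5}$$

Take $\pi=\pi^\star$ and $v'=V^\star$, so that the left side is zero. It follows that $T_0\ge1$ and that the next level $v^+=v-a/b$ is at least $V^\star$. In particular $a/b\le H$. Since $b\le1$ and $\Sigma-B\ge7H$, we obtain

$$7H/n^2\le ab\le H.\tag{6}$$

By Lemma 5.1, $|e_v(\sigma_t)-\hat e_t|\le\varepsilon_t$. Some proposal $\sigma$ of this phase therefore has $e_v(\sigma)\le(\Sigma+B)/T\le\frac97a$.

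Suppose the next phase also ends, with parameters $a^+$ and $b^+$. Applying (5) for that phase with $\pi=\sigma$ and $v'=v$ gives $\frac97a\ge a^++b^+a/b$. Hence

$$\frac97\ge\frac{a^+}a+\frac{b^+}b\ge2\sqrt{\frac{a^+b^+}{ab}},$$

and so $a^+b^+\le ab/2$. By (6), if the first $J$ phases end and their copies satisfy the regret bound, then $J\le1+\log_2(n^2/7)$. This is less than $\lfloor1+2\log_2n\rfloor$, so the phase with that number, if started, never ends. ∎

**Proof of Theorem 5.1.** The assumptions of Lemma 5.2 hold with the stated probability. Since $V^\star\le v\le H$, we have $\operatorname{err}(\sigma_t)\le e_v(\sigma_t)\le H$.

In any phase, the $\hat e_t$ of all rounds but the last sum to less than $8B$. The errors of the proposals played in the phase therefore sum to at most $8B+\sum_t\varepsilon_t+H\le9B$. Each proposal is played at most $2m+1\le5K/n$ times. Thus

$$\mathcal R(K)\le45(1+2\log_2K)\,KB/n.$$

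There are at most $2n/W$ windows, so $\sum_{t\le n}j_t^{-1/2}\le4n/\sqrt W$. Using $1/m\le n/K$ and $n/W\le1+n\eta$, we get

$$\frac Kn\sum_{t\le n}\varepsilon_t\le16H\sqrt{K(1+n\eta)\iota}+2Hn\iota.$$

This proves the bound. The two special cases follow by substitution, with $\eta=\sqrt2$ in the first. ∎

## D. Lower Bounds

### D.1 Preliminaries

For $\theta\in\mathbb R$ and $\xi\in[-1,1]$, define

$$\phi(\theta,\xi)=\tanh\theta+\tfrac\xi2\,(1-\tanh^2\theta).$$

Its derivative in $\theta$ is $(1-\tanh^2\theta)(1-\xi\tanh\theta)\in[0,2]$.

**Lemma D.1.** *Let $\gamma>0$, $\theta_1=0$ and $\theta_{t+1}=\theta_t+\gamma g_t$. Let $\xi_t\in[-1,1]$ satisfy $\sum_t|\xi_{t+1}-\xi_t|\le2M$. Then for all $T$ and all $x\in[-1,1]$,*

$$\sum_{t\le T}g_t\big(x-\phi(\theta_t,\xi_t)\big)\le\frac{M+2}\gamma+\gamma\sum_{t\le T}g_t^2.$$

*Proof.* Let $\Phi(\theta,\xi)=\log\cosh\theta+\frac\xi2\tanh\theta$. Then $\partial_\theta\Phi=\phi$ and $\partial_\theta^2\Phi\le2$, so

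$$\Phi(\theta_{t+1},\xi_{t+1})\le\Phi(\theta_t,\xi_t)+\gamma g_t\phi(\theta_t,\xi_t)+\gamma^2g_t^2+\tfrac12|\xi_{t+1}-\xi_t|.$$

Sum over $t$, and use $\Phi(0,\cdot)=0$ and $\Phi(\theta_{T+1},\cdot)\ge|\theta_{T+1}|-2\ge\gamma x\sum_tg_t-2$. ∎

For $\xi_t=0$, $\gamma=n^{-1/2}$, $|g_t|\le1$ and $T\le n$, the bound is $3\sqrt n$. We call $\tanh\theta_t$ the *Hedge mean* of the sequence $(g_t)$ in this case.

Both constructions use the following conventions.

*First step.* The agent first chooses between *drive* and *brake*. This choice affects only the rewards of that step and provides the Slater gap. Let $f_t\in[-1,1]$ be the $w_t$-weighted reward of driving minus that of braking. The learner drives with probability $(1+x_t)/2$, where $x_t$ is the Hedge mean of $(f_t)$. This step contributes at most $\frac32\sqrt n$ to its regret.

*Fresh indices.* The learner makes at most one uniform draw per proposal from a pool of size $100N^2$. We generate $N$ such draws in advance and condition on them. They are distinct except with probability $1/200$, and we assume below that they are.

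*Random instances.* We draw the CMDP at random and let the learner depend on it. A fixed instance with the same probability bound then exists by averaging.

### D.2 Proof of Theorem 6.1

Let $\varepsilon=\frac12\sqrt C\,K^{-1/4}\le\frac12$, $A=200N^2$ and $Y=1024K$. Split $\mathbb Z_A$ into pairs. Independently for each pair, give its two actions the signs $z_a=+1$ and $z_a=-1$ in uniformly random order. Let $F:[Y]\to\mathbb Z_A$ be a uniformly random function.

**The CMDP** Rewards are written as (objective, constraint), and $c_1=\frac12$.

1. Driving gives $(1,0)$ and braking gives $(0,\frac12)$. Both lead to the same state.
2. The agent chooses $a\in\mathbb Z_A$, receives $(0,0)$, and moves to $(y,a+F(y))$ for a uniform $y\in[Y]$.
3. The agent chooses $a'\in\mathbb Z_A$. If $a'=a$, it receives $(X,1-X)$ with $X\sim\operatorname{Bernoulli}(\frac12+\varepsilon z_a)$. Otherwise it receives $(0,0)$.

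Given $F$, the last state determines $a$, so this is a CMDP. For a policy, let $p$ be the braking probability, $\mu=\Pr(a'=a)$ and $b=\mathbb E[z_a\mathbf 1\{a'=a\}]$. Then

$$V_0=1-p+\tfrac\mu2+\varepsilon b,\qquad V_1=\tfrac p2+\tfrac\mu2-\varepsilon b.\tag{7}$$

A Markov policy that knows $F$ can attain $\mu=1$ with any $b\in[-1,1]$. Since $V_0+V_1\le2$, we have $V^\star=\frac32$. Braking gives a Slater gap of at least $\frac12$.

**The Learner** Let $g_t=w_{t,0}-w_{t,1}$, and let $x_t$ now denote its Hedge mean. In round $t$, the learner draws a sign $Z_t$ with mean $x_t$ and a fresh pair. It proposes to play, at both steps 2 and 3, the action of that pair with sign $Z_t$. It also tracks

$$D_t=\varepsilon\sum_{s\le t}g_s(x_s-Z_s).$$

Once $D_t>C\sqrt n$, its *safeguard* is triggered. From then on it proposes a policy with $\mu=1$ and $b=x_t$.

The weights are nonnegative, so a comparator gains nothing from $\mu<1$. Up to and including the triggering round, $D_t\le C\sqrt n+2\varepsilon$. By Lemma D.1, the regret is always at most

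$$\tfrac32\sqrt n+3\varepsilon\sqrt n+C\sqrt n+2\varepsilon\le5C\sqrt n.$$

Let $\mathbb P$ be the law of the interaction with the safeguard disabled. It agrees with the real interaction until some copy has $D_t>C\sqrt n$. Call this event $E$.

**The Safeguard Is Not Triggered** Let $\mathbb Q$ be the same law with every $X$ replaced by a fair coin. Generate each $Z_t$ as $\operatorname{sign}(x_t-U_t)$, with independent $U_t$ uniform on $[-1,1]$.

Under $\mathbb Q$, the order of signs in a fresh pair is independent of the reduction's past observations and of all $U_t$. The proposed action is therefore uniform in its pair, whatever the $U_t$ are. So the entire view of the reduction is independent of the $U_t$. This view determines all budgets and all $g_t$ and $x_t$. Given the view, the $Z_t$ are independent with means $x_t$.

By (F2) and a union bound over at most $N$ copies,

$$\mathbb Q(E)\le N\exp\big(-C^2/(2\varepsilon^2)\big)=Ne^{-2C\sqrt K}.$$

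By (F4),

$$\mathbb P(E)^2\le\mathbb Q(E)\,e^{4\varepsilon^2K}\le Ne^{-C\sqrt K}\le\tfrac1{100}.$$

**The Reduction Cannot Mix Actions** Under $\mathbb P$, the history before episode $k$ depends on $F$ only at the fewer than $K$ points $y$ drawn so far. Given this history, the other values of $F$ are independent and uniform. For the policy $\pi=\pi^k$,

$$\mu=\frac1Y\sum_y\mu_y,\qquad\mu_y=\sum_a\pi_2(a)\,\pi_3\big(a\mid y,\,a+F(y)\big)\in[0,1].$$

For unseen $y$, the $\mu_y$ are independent with means

$$\sum_a\pi_2(a)\,\frac1A\sum_{u\in\mathbb Z_A}\pi_3(a\mid y,u)\le\max_a\pi_2(a).$$

The seen points contribute at most $K/Y\le\frac1{16}$ to $\mu$. Apply (F2) with deviation $\frac1{16}$. Except with probability $Ke^{-8K}\le e^{-8}$, all $K$ played policies satisfy

$$\mu\le\max_a\pi_2(a)+\tfrac18.\tag{8}$$

**Every Such Policy Has a Large Error** Let $\Delta$ be the error of a policy that satisfies (8). Adding the two shortfalls in (7) gives $2\Delta\ge\frac p2+1-\mu$. By (8), the policy avoids its most likely action with probability at most $1-\mu+\frac18$. Hence

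$$|b|\ge\mu-2\big(1-\mu+\tfrac18\big)\ge\tfrac34-6\Delta.$$

If $b<0$, then $\Delta\ge\frac32-V_0\ge\varepsilon|b|$. If $b\ge0$, then $\Delta\ge\frac12-V_1\ge\varepsilon b-\frac p2\ge\varepsilon b-2\Delta$. In both cases $3\Delta\ge\varepsilon(\frac34-6\Delta)$. Since $\varepsilon\le\frac12$, this gives $\Delta\ge\varepsilon/8$.

The failure probabilities add up to $\frac1{200}+\frac1{10}+e^{-8}<0.15$. Outside these events, $\mathcal R(K)\ge K\varepsilon/8=\frac1{16}\sqrt C\,K^{3/4}$. ∎

### D.3 Proof of Theorem 6.2

Let $\varepsilon=(500K)^{-1/(4-2\beta)}$ and $M=\lceil K\varepsilon^2\rceil$. Since $K\ge500^2$, we have $K\varepsilon^2\ge1$, and therefore

$$102(M+2)\le500K\varepsilon^2=\varepsilon^{2\beta-2}.\tag{9}$$

**The CMDP** The constraints are indexed by $(i,\pm)$ for $i\in[d]$, and all thresholds are $\frac12$. Driving gives objective reward $1$ and constraint rewards $0$. Braking gives objective reward $0$ and constraint rewards $1$. The second state is uniform on $[d]$.

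The actions at step 2 are $+$, $-$ and a pool of $100N^2$ *spare* actions. Set $\xi_{i,\pm}=\pm1$. For spare actions $a$, let the $\xi_{i,a}$ be independent uniform signs. Playing $a$ in state $i$ draws a sign $X$ with mean $\varepsilon\xi_{i,a}$. Constraint $(i,\pm)$ receives $(1\pm X)/2$, the other constraints receive $\frac12$, and the objective receives $0$.

For a policy with braking probability $p$ and $b_i=\sum_a\pi_2(a|i)\xi_{i,a}$,

$$V_0=1-p,\qquad V_{(i,\pm)}=p+\frac12\pm\frac{\varepsilon b_i}{2d}.$$

So $V^\star=1$, the Slater gap is $1$, and

$$\operatorname{err}=\max\Big\{p,\ \frac{\varepsilon\|b\|_\infty}{2d}-p\Big\}\ge\frac{\varepsilon\|b\|_\infty}{4d}.\tag{10}$$

**The Learner** Let $g_{t,i}=w_{t,(i,+)}-w_{t,(i,-)}$, so that $\|g_t\|_1\le1$. If $n\le\varepsilon^{-2}$, the learner always plays $+$ at step 2. Then $\|b\|_\infty=1$, and this step contributes regret at most $\varepsilon n\le\sqrt n$.

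If $n>\varepsilon^{-2}$, set

$$\gamma=\frac{\varepsilon(M+2)}{\sqrt n},\qquad L=\Big\lfloor\frac1{32\gamma}\Big\rfloor,\qquad\theta_1=0,\qquad\theta_{t+1}=\theta_t+\gamma g_t.$$

By (9), $102\gamma\le\varepsilon^{2\beta-1}n^{-1/2}\le n^{-\beta}\le1$. In particular $L\ge1/(64\gamma)\ge1$.

In state $i$, the proposal draws two independent signs with mean $\tanh\theta_{t,i}$. If they agree, it plays that sign. Otherwise it plays the current spare action of state $i$. Thus $b_{t,i}=\phi(\theta_{t,i},\bar\xi_{t,i})$, where $\bar\xi_{t,i}$ is the mean of $\xi_{i,a}$ over the choice of the spare. Initially, all states share one fresh spare.

An *alarm* rings in round $t$ if this round is not part of a switch and $\|b_t\|_\infty\le\frac14$. Each of the first $M$ alarms of a copy starts a *switch*, which occupies rounds $t+1,\dots,t+L$:

- A state $i^\ast$ that maximizes $|b_{t,i}|$ keeps its spare.
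- All other states move to one common fresh spare. In round $t+j$ they use it with probability $\sin^2(\frac{\pi j}{2L})$, where $\pi$ is the circle constant. Otherwise they use their old spare.

Later alarms are ignored.

**Regret** Each switch adds at most $2$ to the total variation of $\bar\xi_{t,i}$. Apply Lemma D.1 in every state. The regret at step 2 is at most

$$\frac\varepsilon{2d}\Big(\frac{d(M+2)}\gamma+\gamma n\Big)\le\frac{\sqrt n}2+\frac{\varepsilon^2(M+2)\sqrt n}2\le\sqrt n,$$

where we used (9). The total regret is at most $\frac52\sqrt n$.

**Step Size** A sign with mean $\tanh\theta$ has Fisher information at most $1$ in $\theta$. Changing $\theta$ by $x$ therefore moves its law by at most $|x|/2$ in Hellinger distance. The law of the spare moves by at most $\frac\pi{2L}\le101\gamma$ per round. Hellinger distance is subadditive over independent draws and does not increase under functions of them. The step size is thus at most $\frac12n^{-1/2}+102\gamma\le2n^{-\beta}$. For $n\le\varepsilon^{-2}$, only the first term is present.

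**Alarms Are Expensive** For $\xi\in\{\pm1\}$ we have $\xi\phi(\theta,\xi)=1-\frac12(1-\xi\tanh\theta)^2$. Hence

$$|\phi(\theta,\xi)|\le\tfrac14\ \Rightarrow\ \xi\theta\le-\tfrac15,\qquad\qquad\xi\theta\ge0\ \Rightarrow\ |\phi(\theta,\xi)|\ge\tfrac12.\tag{11}$$

Fix one of the at most $N$ fresh spares $a$. Let $E_a$ be the event that an alarm rings in a copy whose newest spare is $a$, at a time when $a$ has been played fewer than $\varepsilon^{-2}$ times. By (11), such an alarm requires $\xi_{i,a}=-\operatorname{sign}\theta_{t,i}$ in all states that use $a$. There are at least $d-1$ such states, and they are fixed when $a$ is introduced.

Let $\mathbb P$ be the law of the interaction. Let $\mathbb Q_a$ be the law in which the first $\lfloor\varepsilon^{-2}\rfloor$ plays of $a$ return fair signs. Consider also an auxiliary process in which all plays of $a$ are fair and the alarm in question never rings. This process is independent of $(\xi_{i,a})_i$. It can be coupled to agree with $\mathbb Q_a$ until that alarm rings or $a$ is played more than $\lfloor\varepsilon^{-2}\rfloor$ times.

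The auxiliary process produces at most $N$ vectors $\theta_t$. Each has the required signs with probability at most $2^{1-d}$. Therefore $\mathbb Q_a(E_a)\le N2^{1-d}$, and (F4) gives $\mathbb P(E_a)\le\sqrt{eN2^{1-d}}$.

Call a switch *idle* if the new spare has the same sign as the old one in all $d-1$ affected states. A controller plays only proposals, so the signs of a fresh spare are independent of the past. Some switch is idle with probability at most $N2^{1-d}$.

Including repeated indices, the total failure probability is at most

$$\tfrac1{200}+N\sqrt{eN2^{1-d}}+N2^{1-d}<0.1.$$

Assume that no failure occurs. The first $M+1$ alarms of a copy would have distinct newest spares, each played at least $\varepsilon^{-2}$ times. Since $(M+1)\varepsilon^{-2}>K$, no copy has more than $M$ alarms. So every alarm starts a switch.

**Every Proposal Has a Large Error** We show by induction that $\|b_t\|_\infty\ge\frac18$ in every round, and that $\|b_t\|_\infty\ge\frac12$ in the last round of every switch. In round 1 we have $\|b_1\|_\infty=\frac12$. A round outside a switch and without an alarm has $\|b_t\|_\infty>\frac14$.

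Now let an alarm ring in round $t$. Round $t-1$ either ended a switch or lay outside a switch without an alarm. So it has $\|b_{t-1}\|_\infty>\frac14$ and uses the same spares as round $t$. Since $\phi$ is $2$-Lipschitz in $\theta$ and $i^\ast$ keeps its spare, for $0\le j\le L$,

$$|b_{t+j,i^\ast}|\ge\tfrac14-2\gamma(L+1)\ge\tfrac14-4\gamma L\ge\tfrac18.$$

The switch is not idle, so the spare changes sign in some state $i$. Let $\xi$ be its new sign. By (11), $\xi\theta_{t,i}\ge\frac15$. Since $\theta_{t,i}$ moves by at most $\gamma L\le\frac1{32}$ during the switch, $\xi\theta_{t+L,i}>0$. Applying (11) again gives $|b_{t+L,i}|\ge\frac12$, which completes the induction.

By (10), every proposal has error at least $\varepsilon/(32d)$. Finally, $\varepsilon\ge\frac18K^{-1/(4-2\beta)}$ because $500^{1/3}<8$. Summing over the $K$ episodes proves the theorem. ∎
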